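\documentclass[11pt,letterpaper]{article}

\usepackage{paralist,amsmath,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\title{Complete reasoning from randomly masked examples\\ is as hard as PSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hfill\rule{7pt}{7pt}\medskip}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\wrong}{\mathsf{wrong}}
\newcommand{\lucky}{\mathsf{lucky}}
\newcommand{\level}{\mathsf{level}}

\begin{document}
\maketitle

\begin{abstract}
In PAC-Semantics, one asks whether a query holds with high probability under a
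distribution that is seen only through masked examples. Juba's implicit learning
algorithm tries to prove the query on each example separately, and he asked what
more could be done when the masks are independent of the examples. We determine
the complexity of drawing {\em every} inference that such examples allow. Call a
reasoner {\em complete} if it is sound on all distributions and if, on
distributions with small samplers, it accepts whatever any sound test accepts,
using polynomially more examples. For arbitrary masks, Juba's algorithm with an
NP oracle is complete. For masks drawn by a known sampler, independently of the
example, we give a complete reasoner that runs in polynomial space, and we prove
that every complete reasoner is PSPACE-hard under randomized reductions. The
hardness holds for DNF queries when each attribute is revealed independently
with any fixed rational probability $\mu\in(0,1)$. Indeed, on instances of size
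$S$ it is PSPACE-hard to tell whether two examples certify the query or
$2^{S^{\Omega(1)}}$ examples do not. So unless PSPACE${}={}$AM, no scheme of
polynomial-size premises and efficiently checkable proofs is complete for these
masks.
\end{abstract}

\newpage

\section{Introduction}

Valiant's PAC-Semantics~\cite{valiant00} measures a formula by the probability
that it holds under a background distribution. Juba~\cite{juba12} showed how to
answer queries in this semantics when the examples from the distribution have
some of their attributes hidden. His algorithm, DecidePAC, substitutes each
partial example into the query, passes the result to a theorem prover, and counts
the successes. It thereby exploits any premises that the examples witness,
without ever writing those premises down.

The algorithm assumes nothing about how the hidden attributes are chosen, and a
small story shows what this costs. An inspector looks into each of many crates of
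fruit from one end, and never sees any rot. If the seller decides which end is
opened, then she cannot conclude that a single crate is sound. If she tosses a
coin, then she can conclude that almost all of the crates are sound at
{\em both} ends, although there is no crate for which she can prove it. She has
extrapolated from the visible parts of some examples to the hidden parts of
others. Juba~\cite[Section~6.2]{juba12} proposed exploiting masks that are
independent of the examples in just this way. One would hope for a general
reduction like the one he gave for arbitrary masks: a way to turn a sufficiently
good theorem prover into a reasoner that makes all of the available
extrapolations.

We show that there is no such reduction unless the polynomial hierarchy
collapses, and we identify the resource that is needed instead. Say that $m$
examples {\em certify} a query if some sound test, of any complexity, accepts it
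from $m$ examples. A sound reasoner is {\em complete} if it keeps up with every
such test on every distribution that has a small sampler, using polynomially more
examples. Our results are as follows.
\begin{compactitem}
\item For arbitrary masks, theorem proving is the only obstacle: DecidePAC with
an NP oracle is complete (Proposition~\ref{arbitrary}).
\item For masks drawn by a known sampler, independently of the example, there is
a complete reasoner that runs in polynomial space (Theorem~\ref{upper}).
\item Every complete reasoner for such masks is PSPACE-hard under randomized
reductions, even on DNF queries. This is so if there are only three possible
masks (Corollary~\ref{three}). Our main theorem (Theorem~\ref{main}) shows that
it is also so in the standard model, where each attribute is revealed
independently with a fixed rational probability $\mu\in(0,1)$.
\end{compactitem}
In the hard instances the statistical evidence is either overwhelming or absent.
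In one case a single example reliably separates the distribution from every
counterexample to the query. In the other, the masked examples are exponentially
close to those of a distribution under which the query is usually false.

It follows that learning premises and proving the query from them cannot be a
complete method under random masks, unless PSPACE${}={}$AM. This holds for every
class of polynomial-size premises and every system of polynomial-size,
efficiently checkable proofs, even if the search for both is free. We return to
this in Section~\ref{limits}.

\paragraph{Relationship to other work}
Masks that are independent of the example are what statisticians, following
Rubin~\cite{rubin76}, call missing completely at random. Hiding each attribute
independently was studied in learning theory by Decatur and Gennaro~\cite{dg95}.
The earlier results on reasoning in this model give particular forms of
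extrapolation. Population recovery~\cite{drwy12,ms13} estimates the probability
of a conjunction in polynomial time for every fixed $\mu$. Juba~\cite{juba13}
decides queries with short resolution proofs in quasipolynomial time when the
distribution has a ``correlation gap.'' He has also shown how to combine
statistics across examples by sum-of-squares reasoning~\cite{juba19}. To our
knowledge, the complexity of making all sound inferences had not been determined.
The duality between tests and indistinguishable distributions that underlies our
algorithm is standard; see~\cite{psw17} for its use in population recovery.

Bounding the probability of an event given some marginals is a classical problem.
With explicitly listed constraints it is NP-complete~\cite{gkp88}, and three
marginals suffice to express any linear program~\cite{dlo06}. Our marginals have
exponentially large support, and we need a large gap. The closest earlier results
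in technique are those of Ito, Kobayashi and Matsumoto~\cite{ikm09} and
Ito~\cite{ito10}, who showed that one-round proofs with two no-signaling provers
capture PSPACE. We borrow from them the idea of enforcing the order of messages
in an interactive proof by linear constraints on marginals. Two further
difficulties arise here. First, no-signaling provers choose their own marginals,
whereas ours are the law of the examples, so the reduction must be able to sample
from them. Second, independent masks sometimes reveal together things that the
reduction can only afford to reveal separately. Our main technical step
(Section~\ref{arrays-sec}) conceals these joint statistics while leaving the
separate ones binding. We also use coset coding~\cite{ow84}, interpolation at the
squares as in the dual polynomial for OR~\cite{spalek08,bivw16}, and the use of a
multiparty computation as a locally private witness~\cite{ikos07}.

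\section{Definitions and preliminaries}

\paragraph{PAC-Semantics and masks.}
A formula $\varphi$ is {\em $(1-\epsilon)$-valid} under a distribution $D$ on
$\{0,1\}^n$ if $\Pr_{x\sim D}[\varphi(x)=1]\geq 1-\epsilon$, and {\em perfectly
valid} if this probability is $1$. Throughout, $\epsilon\in(0,1)$ is rational.
Explicit background knowledge $H$ can be included by asking the query
$H\Rightarrow\varphi$. A {\em masking process}~\cite{michael10} $M$ randomly
replaces some entries of an assignment $x$ by $*$, in a way that may depend on
$x$. We write $M(x)$ for the law of the resulting partial assignment $\rho$, and
$M(D)$ for its law when $x\sim D$. The formula $\varphi|_\rho$ is obtained by
substituting the revealed entries into $\varphi$.

\begin{definition}[Oblivious masks]
A masking process is {\em oblivious} if the set of revealed positions is
independent of $x$. The process $M_\mu$ reveals each position independently with
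probability $\mu$.
\end{definition}

\paragraph{Samplers.}
A {\em sampler} is a Boolean circuit whose inputs are independent random bits
with specified rational biases. Its {\em size} is the length of its description
in bits. A sampler can be run with fair coins in polynomial time, up to an
exponentially small error. Its output probabilities are rationals with a common
denominator of polynomial length, and they can be computed exactly in polynomial
space. A sampler for an oblivious process outputs the set of revealed positions.
By the {\em distance} between distributions we mean total variation distance.

\paragraph{What the examples certify.}
Let $\calM$ be the set of masking processes that the reasoner considers possible.
For us, $\calM$ is either the set of all masking processes or a single, known,
oblivious process.

\begin{definition}[Certification]
Given $D$ and $M\in\calM$, we say that {\em $m$ examples certify that $\varphi$
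is $(1-\epsilon)$-valid} if there is a randomized test on $m$ independent partial
examples that
\begin{compactitem}
\item accepts with probability at least $2/3$ on examples from $M(D)$, and
\item accepts with probability at most $1/3$ on examples from $M'(D')$, whenever
$M'\in\calM$ and $\varphi$ is not $(1-\epsilon)$-valid under $D'$.
\end{compactitem}
The test may depend on $\varphi$, $D$ and $M$, and need not be efficient.
\end{definition}

\begin{definition}[Complete reasoner]\label{complete-def}
A {\em reasoner} for $\calM$ receives $\varphi$ and $\epsilon$, integers $n,s,m$
in unary, and a sampler for $M$ if $\calM=\{M\}$. It draws from $M(D)$ a number
of examples that is polynomial in the length of this input. It is {\em complete}
if
\begin{compactenum}
\item for every $D$ under which $\varphi$ is not $(1-\epsilon)$-valid, it rejects
with probability at least $2/3$, and
\item if $D$ has a sampler of size at most $s$ and $m$ examples certify that
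$\varphi$ is $(1-\epsilon)$-valid, it accepts with probability at least $2/3$.
\end{compactenum}
\end{definition}

The reasoner is not given the sampler for $D$, and it must be sound whether or
not one exists. For arbitrary masks the definition leads back to Juba's
algorithm.

\begin{proposition}[DecidePAC is complete for arbitrary masks]\label{arbitrary}
Let $\calM$ be the set of all masking processes. There is a complete reasoner
that uses $O(m^2)$ examples and runs in polynomial time with an NP oracle.
\end{proposition}
\begin{proof}
If $\varphi$ is a tautology, accept. Otherwise call $\rho$ {\em open} if
$\varphi|_\rho$ is not a tautology, and let $p$ be the probability that an
example is open. As in DecidePAC, we count the open examples, and we accept if
their fraction is at most $\epsilon-1/(6m)$. If $\varphi$ is not
$(1-\epsilon)$-valid, then $p>\epsilon$. By Hoeffding's inequality, it therefore
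suffices to show that $p\leq\epsilon-1/(3m)$ whenever $m$ examples certify the
query.

Suppose not. The fully hidden example is open. By moving mass less than $1/(3m)$
onto it, we obtain a law $Q$ under which open examples have probability greater
than $\epsilon$. Extend each $\rho\sim Q$ to an assignment $x$, choosing one that
falsifies $\varphi$ if $\rho$ is open. Let $D'$ be the law of $x$, and let
$M'(x)$ be the conditional law of $\rho$ given $x$. Then $M'(D')=Q$, and
$\varphi$ is not $(1-\epsilon)$-valid under $D'$. But $m$ examples from $Q$ are
at distance less than $1/3$ from $m$ examples from $M(D)$, so no test can certify
the query.
\end{proof}

\section{A complete reasoner for oblivious masks}

Under an oblivious process, the laws of masked examples against which a reasoner
must guard form a convex set. If the query is certified, then $M(D)$ is far from
this set, so some bounded function of a single example separates the two. This
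function may be too large to write down, but we can still evaluate it, using the
multiplicative weights method~\cite{ahk12}.

Suppose that $\varphi$ is not a tautology. Let $Y$ be the set of pairs
$y=(x,x')$ of assignments with $\varphi(x)=0$, and put
\[
P_y=\epsilon M(x)+(1-\epsilon)M(x').
\]
Write $P(g)$ for the expectation of a function $g$ under $P$. Let
$\Delta=1/(3m)$, $\kappa=\Delta/4$ and $T=32n/\Delta^2$. For each sampler $C$
with $n$ outputs, let $Q_C$ be the law of its output after masking. Define for
$k=1,\ldots,T$
\begin{equation}\label{mw}
w_k(y)=\prod_{j<k}\bigl(1+\kappa P_y(g_j)\bigr),\qquad
\bar P_k=\frac{\sum_y w_k(y)P_y}{\sum_y w_k(y)},\qquad
g_k(\rho)=\mathbf{1}\bigl[Q_C(\rho)>\bar P_k(\rho)\bigr],
\end{equation}
and let $g_C=\frac1T\sum_k g_k$. The reasoner appears as
Algorithm~\ref{extrapolate}.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{$\varphi$, $\epsilon$, $n$, $s$, $m$, a sampler for $M$, and a list of
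examples from $M(D)$}
\Begin{
\If{$\varphi$ is a tautology}{\Return{{\em Accept}}}
\ForEach{sampler $C$ of size at most $s$ with $n$ outputs}{
  \If{the average of $g_C$ over the examples is at least
      $\max_{y\in Y}P_y(g_C)+\Delta/4$}{\Return{{\em Accept}}}
}
\Return{{\em Reject}}
}
\caption{Extrapolate}\label{extrapolate}
\end{algorithm}

\begin{theorem}[Polynomial space suffices]\label{upper}
For an oblivious masking process given by a sampler, Algorithm~\ref{extrapolate}
is a complete reasoner. It uses $O(sm^2)$ examples and polynomial space.
\end{theorem}
\begin{proof}
Assume that $\varphi$ is not a tautology. The convex hull of the $P_y$ consists
exactly of the laws $M(D')$ with $\Pr_{D'}[\varphi=0]\geq\epsilon$. There are
fewer than $2^{s+1}$ functions $g_C$. They take values in $[0,1]$ and do not
depend on the examples. So with $O(s/\Delta^2)$ examples, with probability at
least $2/3$, every empirical average differs from its expectation by less than
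$\Delta/4$. Assume that this happens. If $\varphi$ is not $(1-\epsilon)$-valid,
then $M(D)$ lies in the hull and the algorithm rejects.

Now suppose that $C$ samples $D$ and that $m$ examples certify the query. Every
$D'$ with $\Pr_{D'}[\varphi=0]\geq\epsilon$ is a limit of distributions for which
the inequality is strict. Hence the certifying test accepts with probability at
most $1/3$ on every law in the hull, and $Q_C$ is at distance at least $\Delta$
from each of them. In particular $Q_C(g_k)-\bar P_k(g_k)\geq\Delta$ for all $k$.
The total weight starts at $|Y|\leq e^{2n}$ and is multiplied by
$1+\kappa\bar P_k(g_k)$ in round $k$. Using $z-z^2\leq\ln(1+z)\leq z$ for
$z\geq0$, we find that for every $y$,
\[
\kappa\sum_k P_y(g_k)-\kappa^2T\;\leq\;2n+\kappa\sum_k\bar P_k(g_k).
\]
Dividing by $\kappa T$ gives
$P_y(g_C)\leq Q_C(g_C)-\Delta+\kappa+2n/(\kappa T)=Q_C(g_C)-\Delta/2$, so the
algorithm accepts.

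To evaluate $g_k(\rho)$, we compute the sums in (\ref{mw}) term by term, and we
recompute $g_j(\rho')$ for $j<k$ whenever it is needed. The terms of each sum
have a common denominator of polynomial length. The recursion has depth $T$, so
the space used is polynomial.
\end{proof}

\paragraph{The need for a bound on the sampler.}
Proposition~\ref{arbitrary} made no use of $s$. For oblivious masks, some bound
of this kind is unavoidable. We show in Appendix~\ref{sampler-app} that without
it, even a computationally unbounded reasoner needs exponentially many examples.

\section{Masking processes for which complete reasoning is hard}

We now show that polynomial space is also necessary. We reduce from the
PSPACE-complete problem of evaluating a closed quantified Boolean formula $\Psi$.

\begin{theorem}[Certification under independent masks is PSPACE-hard]\label{main}
Fix a rational $\mu\in(0,1)$. There is a randomized algorithm that, given $\Psi$
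and an integer $t$, runs in time $\poly(|\Psi|,t)$ and outputs a DNF $\varphi$
and a sampler for a distribution $D$. With probability at least $19/20$,
$\varphi$ is perfectly valid under $D$ and the following hold.
\begin{compactenum}
\item If $\Psi$ is false, there is a test on one partial example that accepts
$\rho\sim M_\mu(D)$ with probability at least $1-2^{-t}$, and that accepts
$\rho\sim M_\mu(x)$ with probability at most $2^{-t}$ for every $x$ with
$\varphi(x)=0$.
\item If $\Psi$ is true, there is a distribution $D'$ under which $\varphi$ is
false with probability at least $9/10$, such that $M_\mu(D')$ is within distance
$2^{-t}$ of $M_\mu(D)$.
\end{compactenum}
\end{theorem}

The proof has four steps. We first encode $\Psi$ as a question about coupling
three uniform distributions. We then arrange that a few glimpses of a sample
reveal its three marginals, but nothing about the coupling. Next we make $M_\mu$
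provide just such glimpses. Finally we turn the query into a DNF.

\subsection{Three masks}

We use the interactive proof for PSPACE~\cite{shamir92,shen92} in the following
form. Since we need the degree to be constant, we recall the construction in
Appendix~\ref{arith-app}.

\begin{proposition}[Arithmetization; Shamir, Shen]\label{arith}
From $\Psi$ one can compute in polynomial time an integer $L$ and a prime $q$
with $6(L+1)\leq q\leq\poly(|\Psi|)$ such that the following holds. Let $\calP$
be the set of univariate polynomials of degree at most $3$ over $\bbF_q$. For
$1\leq i\leq L$ and $r\in\bbF_q^L$ there is a polynomial $P_i^r\in\calP$ that
depends only on $r_1,\ldots,r_{i-1}$. There are also maps
$c_1,\ldots,c_L:\bbF_q^L\times\calP\to\bbF_q$ and $c_{L+1}:\bbF_q^L\to\bbF_q$,
computable in polynomial time, such that $c_1(r,P_1^r)\in\{0,1\}$ is the truth
value of $\Psi$, and
\[
c_{i+1}(r,P_{i+1}^r)=P_i^r(r_i)\quad(1\leq i<L),\qquad c_{L+1}(r)=P_L^r(r_L).
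\]
\end{proposition}

Here $P_i^r$ is the honest prover's message in round $i$, and $r_i$ is the
challenge that follows it. For a finite set $U$, a {\em coupling} will mean a
distribution on $U^3$ whose three marginals are uniform.

\begin{proposition}[A hard coupling problem]\label{coupling}
From $\Psi$ one can construct in polynomial time a set $U$ of strings and a
relation $E\subseteq U^3$, both given by circuits, a sampler for a coupling
$\pi_0$, and positive numbers $K$ and $\eta$ with $K,1/\eta\leq\poly(|\Psi|)$,
such that:
\begin{compactenum}
\item If $\Psi$ is false, there are $f_1,f_2,f_3:U\to[-1,1]$ with
$\sum_a f_a(e_a)\geq0$ for every $e\in E$, while
$\sum_a\E_{u\in U}f_a(u)=-\eta$.
\item If $\Psi$ is true, there is a coupling $\pi$ supported on $E$ with
$\pi\leq K\pi_0$ pointwise.
\end{compactenum}
\end{proposition}
\begin{proof}
Let $\Lambda=\{\start\}\cup(\{1,\ldots,L\}\times\calP)$ be the set of
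{\em labels}. Its size $1+Lq^4$ is polynomial. Let $U=\Lambda\times\bbF_q^L$ be
the set of {\em states}. Define a permutation $\sigma$ of $U$ that fixes each
$(\start,r)$, and acts on $(i,P,r)$ by adding $1$ to $r_i$. The following are the
legal {\em steps} between states:
\[
\begin{array}{ll}
(\start,r)\to(1,P,r)&\text{if }c_1(r,P)=1,\\
(i,P,r)\to(i+1,P',r)&\text{if }i<L\text{ and }c_{i+1}(r,P')=P(r_i),\\
(L,P,r)\to(\start,r)&\text{if }c_{L+1}(r)=P(r_L).
\end{array}
\]
The relation $E$ consists of the triples $(u,u',\sigma u)$ with $u\to u'$, and
the triples $(u,u,u)$ in which the label of $u$ is not $\start$. Informally, the
second coordinate makes the protocol advance, and the third prevents a message
from depending on the challenge that follows it.

To sample $\pi_0$, choose $r$ uniformly and attach three independent uniform
labels to it, obtaining $(u_1,u_2,u_3)$. Then replace $u_3$ by $\sigma u_3$ with
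probability $1/2$. This is a coupling, and it gives every triple in $E$
probability at least $1/(2|\Lambda|^2|U|)$. Put $K=2|\Lambda|^2$ and
$\eta=1/(10|\Lambda|)$.

Suppose that $\Psi$ is true. Call the states $(\start,r)$ and $(i,P_i^r,r)$
{\em honest}. For each $r$, they form a cycle of legal steps. Also $\sigma$
permutes the honest states, because $P_i^r$ does not depend on $r_i$. To sample
$\pi$, choose $u\in U$ uniformly. If $u$ is honest, output $(u,u',\sigma u)$,
where $u'$ is the next state on its cycle. Otherwise output $(u,u,u)$. Each
coordinate is a permutation applied to $u$, so $\pi$ is a coupling. Each triple
in its support lies in $E$ and has probability $1/|U|$, so $\pi\leq K\pi_0$.

Suppose that $\Psi$ is false. For $u=(i,P,r)$ let $\level(u)=i$ and
\[
\wrong(u)=\mathbf{1}[P\neq P_i^r],\qquad
\lucky(u)=\mathbf{1}[P\neq P_i^r\text{ and }P(r_i)=P_i^r(r_i)].
\]
On states labeled $\start$, let $\level=L+1$ and $\wrong=\lucky=0$. The
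$\sigma$-orbit of $(i,P,r)$ has $q$ states, and $P$ and $P_i^r$ are the same for
all of them, so at most three are lucky. Let $\bar\lambda(u)\leq3/q$ be the
average of $\lucky$ over the orbit of $u$. Taking partial sums around each orbit
gives a function $h:U\to[-3,3]$ with
\[
h(\sigma u)-h(u)=\lucky(u)-\bar\lambda(u).
\]
Let $\Phi(u)=\wrong(u)+3\,\level(u)/q$, which lies in $[0,3/2]$, and put
\[
\Gamma(u_1,u_2,u_3)=\Phi(u_2)-\Phi(u_1)+h(u_3)-h(u_1).
\]
We bound $\Gamma$ on $E$. It vanishes on the triples $(u,u,u)$. Consider next a
step $u\to u'$ from $u=(i,P,r)$. If $u$ is wrong and not lucky, then
$P(r_i)\neq P_i^r(r_i)$. By Proposition~\ref{arith}, the step can then be legal
only if $i<L$ and $u'$ is wrong. Thus in all cases
$\wrong(u')\geq\wrong(u)-\lucky(u)$. The level rises by one, so
\[
\Gamma(u,u',\sigma u)\geq-\lucky(u)+3/q+\lucky(u)-\bar\lambda(u)\geq0.
\]
Finally, a step from $u=(\start,r)$ leads to a wrong state, because
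$c_1(r,P_1^r)=0$. In this case $\Gamma(u,u',\sigma u)=1-3L/q\geq1/2$. The
functions
\[
f_1=-\tfrac15\bigl(\Phi+h+\tfrac12\mathbf{1}[\text{the label is }\start]\bigr),
\qquad f_2=\tfrac15\Phi,\qquad f_3=\tfrac15h
\]
therefore have a nonnegative sum on $E$. They take values in $[-1,1]$, and their
means sum to $-\eta$.
\end{proof}

This already gives hardness for a very simple oblivious process. Divide the
attributes into four groups. Let $M^{(3)}$ reveal one of the first three groups,
chosen uniformly, and never reveal the fourth. This is the pattern of missing
data in a randomized experiment with three arms.

\begin{corollary}[Hardness with three masks]\label{three}
From $\Psi$ one can construct in polynomial time a 3-DNF $\varphi$ and a sampler
for a distribution $D$ with the following properties. If $\Psi$ is false, then
seven examples from $M^{(3)}(D)$ certify that $\varphi$ is $1/2$-valid. If $\Psi$
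is true, then $M^{(3)}(D)=M^{(3)}(D')$ for a distribution $D'$ under which
$\varphi$ is always false.
\end{corollary}
\begin{proof}
An assignment describes $\lceil100/\eta^2\rceil$ triples, with their $a$th
coordinates stored in group $a$. The fourth group holds the gates of a circuit
that checks whether all the triples lie in $E$. The query says that some gate is
computed incorrectly or that the circuit rejects. Under $D$ the triples are drawn
independently from $\pi_0$, and the gates are correct. If $\Psi$ is true, use
$\pi$ in place of $\pi_0$ to obtain $D'$.

If $\Psi$ is false, say that an example revealing group $a$ {\em fails} if it
shows a string outside $U$, or if its average of $f_a$ exceeds $\E f_a+\eta/4$.
Under $D$ this has probability at most $e^{-100/32}<1/21$, by Hoeffding's
inequality. If $\varphi(x)=0$, the three averages have a nonnegative sum, so at
least one of the three masks makes $x$ fail. Thus if $\varphi$ is not
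$1/2$-valid, each example fails with probability at least $1/6$. Since
$(5/6)^7<1/3$, the test that accepts when none of seven examples fails certifies
the query.
\end{proof}

\subsection{Concealing the coupling}\label{arrays-sec}

If $M_\mu$ reveals each coordinate of a triple with noticeable probability, then
it also reveals all three with noticeable probability. This would expose $\pi$,
which the reduction cannot sample. We will bury these joint observations under
decoys. A decoy repeats one triple $J$ times and occurs with probability on the
order of $1/J^2$. Its contribution to statistics of pairs is then substantial,
while its contribution to statistics of single coordinates is only on the order
of $1/J$. The next proposition lets us make the cancellation exact.

\begin{proposition}[Interpolation at the squares]\label{interp}
Let $B\geq2$ and $\tau\geq2$ be integers, and put $J_j=Bj^2$ for
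$1\leq j\leq\tau$. There are efficiently computable rationals
$\lambda_j\in[-2,2]$ with the following property. If $d\in\{1,2\}$ and $p(z)$ is
a real polynomial of degree at most $\tau$ that is divisible by $z^d$, then
$p(1)=\sum_j\lambda_jJ_j^{-d}\,p(J_j)$.
\end{proposition}
\begin{proof}
Apply Lagrange interpolation to $p(z)/z^d$, which has degree less than $\tau$.
The coefficients are $\lambda_j=\prod_{i\neq j}(J_i-1)/(J_i-J_j)$, and
\[
|\lambda_j|\leq\prod_{i\neq j}\frac{i^2}{|i^2-j^2|}
=\frac{2(\tau!)^2}{(\tau-j)!\,(\tau+j)!}\leq2.
\]
\end{proof}

Fix $\tau\geq2$, take $K$ and $\eta$ from Proposition~\ref{coupling}, and set
\[
B=\lceil720K\tau^2/\eta\rceil,\qquad R=B\tau^2,\qquad\theta=\eta/(12R).
\]
An {\em array} has three rows of $R$ {\em slots}. Each slot holds a state or is
blank. An array is {\em normal} if each row has exactly one nonblank slot, and
the three states form a triple in $E$. When $\Psi$ is false, the {\em score} of
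an array is the sum of $f_a(u)$ over its nonblank slots, where $a$ is the row of
the slot and $u$ is its content. Normal arrays have nonnegative score.

\begin{proposition}[Concealed couplings]\label{arrays}
In time $\poly(|\Psi|,\tau)$ one can construct a sampler for a distribution $A$
on arrays such that:
\begin{compactenum}
\item If $\Psi$ is false, the expected score under $A$ is at most $-\eta$.
\item If $\Psi$ is true, there is a distribution $A'$ that agrees with $A$ on
every set of at most $\tau$ slots, and under which the array is normal with
probability at least $1-\theta/20$.
\end{compactenum}
\end{proposition}
\begin{proof}
Both distributions first choose a triple $e$ and a multiplicity $J$. Then,
independently in each row $a$, they write $e_a$ into a uniformly random set of
$J$ slots, leaving the others blank. Take $J_j$ and $\lambda_j$ from
Proposition~\ref{interp}, and put $v_j=\lambda_j/J_j^2$ and
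$Z=1+K\sum_j|v_j|$. The pair $(e,J)$ has the following weight, divided by $Z$:
\[
\begin{array}{c|c|c}
 & J=1 & J=J_j\\ \hline
A & \pi_0(e) & K|v_j|\,\pi_0(e)\\
A' & \pi(e) & K|v_j|\,\pi_0(e)-v_j\bigl(\pi(e)-\pi_0(e)\bigr)
\end{array}
\]
The definition of $A$ does not involve $\pi$, so $A$ has a small sampler. Under
$A$ the triple has law $\pi_0$ and is independent of $J$. If $\Psi$ is false, the
expected score is therefore $-\eta\,\E J\leq-\eta$.

Now let $\Psi$ be true. The weights of $A'$ are nonnegative because
$|\pi-\pi_0|\leq K\pi_0$, and they sum to $Z$. Under $A'$ the array is normal
unless $J>1$, which has probability at most
\[
K\sum_j|v_j|\leq\frac{2K}{B^2}\sum_j j^{-4}\leq\frac{3K}{B^2}
\leq\frac{\eta}{240B\tau^2}=\frac{\theta}{20}.
\]
Fix at most $\tau$ slots and a pattern of contents for them. Suppose that the
pattern has $k_a$ nonblank slots and $k'_a$ blank slots in row $a$. Let $X$ be
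the set of triples that agree with all of its nonblank slots. Given $(e,J)$, the
pattern has probability $\mathbf{1}[e\in X]\,p(J)$, where
\[
p(z)=\prod_{a=1}^3\frac{(z)_{k_a}(R-z)_{k'_a}}{(R)_{k_a+k'_a}}
\]
and $(z)_k=z(z-1)\cdots(z-k+1)$. The polynomial $p$ has degree at most $\tau$.
The probabilities of the pattern under $A'$ and $A$ differ by
\[
\frac1Z\,\bigl(\pi(X)-\pi_0(X)\bigr)\Bigl(p(1)-\sum_jv_j\,p(J_j)\Bigr).
\]
If at most one $k_a$ is positive, then membership in $X$ depends on at most one
coordinate. Since $\pi$ and $\pi_0$ are both couplings, $\pi(X)=\pi_0(X)$. If at
least two are positive, then $z^2$ divides $p$, and the last factor vanishes by
Proposition~\ref{interp}.
\end{proof}

\subsection{Independent masks}\label{code-sec}

We next encode each slot so that $M_\mu$ usually reveals nothing about it, but
reveals all of it with inverse polynomial probability. Represent the content of a
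slot by a string $u\in\bbF_2^\ell$. Given a matrix
$G\in\bbF_2^{W\times(\ell+k)}$, encode $u$ as the {\em block} $G(u,u')$, where
$u'\in\bbF_2^k$ is fresh and uniform. Call a set $S$ of rows {\em opaque} if the
restrictions of these rows to the last $k$ columns are linearly independent. The
bits of the block in $S$ are then uniform, whatever $u$ is. Call $S$
{\em transparent} if its rows have rank $\ell+k$. The bits in $S$ then determine
$u$.

\begin{proposition}[A code that is occasionally readable]\label{code}
Fix a rational $\mu\in(0,1)$. Given $\ell$ and $\alpha\in(0,1)$, one can compute
$W$, $k$ and $\beta_0>0$, with $W,k,1/\beta_0\leq\poly(\ell/\alpha)$, such that a
uniformly random $G$ has the following property with probability at least
$24/25$. If $S$ contains each row independently with probability $\mu$, then $S$
is opaque with probability at least $1-\alpha$, and transparent with probability
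at least $\beta_0$.
\end{proposition}
\begin{proof}
Put
\[
b=\Bigl\lceil\log_2\frac{100}{\alpha}\Bigr\rceil,\quad
W=\Bigl\lceil\frac{(\ell+2b+1)^2}{(1-\mu)^2}\Bigr\rceil,\quad
k=\bigl\lceil\mu W+\sqrt{Wb}\,\bigr\rceil+b,\quad k^*=k+\ell+b.
\]
Then $0\leq k^*-\mu W\leq2\sqrt{Wb}\leq(1-\mu)W$. Recall that $i$ uniform vectors
in $\bbF_2^j$ are linearly dependent with probability at most $2^{i-j}$.

By Hoeffding's inequality, $|S|>k-b$ with probability at most
$e^{-2b}\leq2^{-b}$. A fixed set of at most $k-b$ rows fails to be opaque for at
most a $2^{-b}$ fraction of the matrices $G$. On average over $G$, then, $S$
fails to be opaque with probability at most $\alpha/50$. By Markov's inequality,
this probability exceeds $\alpha$ for at most a $1/50$ fraction of the matrices.

A fixed set of $k^*$ rows fails to be transparent for at most a
$2^{-b}\leq1/100$ fraction of the matrices. So for all but a $1/50$ fraction of
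them, at least half of the sets of this size are transparent. The standard lower
bound on a binomial probability, with the relative entropy bounded by the
$\chi^2$ divergence, gives
\[
\Pr[|S|=k^*]\geq\frac1{W+1}\exp\Bigl(-\frac{(k^*-\mu W)^2}{\mu(1-\mu)W}\Bigr)
\geq\frac1{W+1}\exp\Bigl(-\frac{4b}{\mu(1-\mu)}\Bigr).
\]
The right side is inverse polynomial in $\ell/\alpha$. Take $\beta_0$ to be a
rational between a quarter and a half of it.
\end{proof}

We can now prove the first half of Theorem~\ref{main}, with a circuit as the
query. We may increase $t$, so assume that it exceeds both $|\Psi|$ and a
sufficiently large constant. Put $\tau=4t$ and $\alpha=1/(6R)$. Choose $G$ at
random; this is the only random choice that the algorithm of the theorem makes.
From now on assume that $G$ has the property in Proposition~\ref{code}, and let
$\beta\geq\beta_0$ be the probability that $S$ is transparent. In particular, $G$
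has full column rank.

An assignment $x$ will consist of $N=\lceil288\,tR^2/(\eta\beta_0)^2\rceil$
{\em parts}, each with one block for every slot of an array. Since $N$ is
polynomial in $t$, we have $N+1\leq2^t$. A part is {\em normal} if its blocks are
codewords and they encode a normal array. Let $C$ be a polynomial-size circuit
with
\[
C(x)=1\iff\text{more than $\theta N$ parts of $x$ are not normal.}
\]
Let $D_0$ encode $N$ independent arrays drawn from $A$. If $\Psi$ is true, define
$D_0'$ in the same way from $A'$. By Markov's inequality,
\begin{equation}\label{mostly-false}
\Pr_{x\sim D_0'}[C(x)=0]\geq19/20.
\end{equation}

\begin{proposition}[One example suffices]\label{test}
If $\Psi$ is false, there is a test that accepts $\rho\sim M_\mu(D_0)$ with
probability at least $1-2^{-t}$, and that accepts $\rho\sim M_\mu(x)$ with
probability at most $2^{-t}$ whenever $C(x)=0$.
\end{proposition}
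\begin{proof}
Estimate the score of each part as follows. A block in row $a$ contributes
$f_a(u)/\beta$ if its revealed set is transparent and its revealed bits agree
with an encoding of a state $u$. Any other block contributes $0$. The test
accepts if the average of the $N$ estimates is at most $-\eta/2$.

Each estimate has absolute value at most $3R/\beta$. For any fixed part, its
expectation over the mask is at least $-3R$. If the part encodes an array, this
expectation equals the score of the array. So if $C(x)=0$, the expected average
is at least $-3R\theta=-\eta/4$. Under $D_0$ it is at most $-\eta$, by
Proposition~\ref{arrays}. In both cases the $N$ estimates are independent. By
Hoeffding's inequality, the test errs with probability at most
$\exp(-N\eta^2\beta^2/(288R^2))\leq2^{-t}$.
\end{proof}

\subsection{DNF queries}

To obtain a DNF we will add attributes for the gates of a computation, as we did
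in Corollary~\ref{three}. But $M_\mu$ reveals some of these too, so we must
protect both the intermediate values and the output. For the output we use the
known fact that OR can distinguish distributions with the same small
marginals~\cite{spalek08,bivw16}.

\begin{proposition}[Hiding an OR]\label{or}
There are distributions $\zeta_0$ and $\zeta_1$ on $\{0,1\}^{100\tau^2}$, with
samplers constructible in time $\poly(\tau)$, that agree on every set of at most
$\tau$ coordinates. The zero string has probability at least $24/25$ under
$\zeta_0$ and probability $0$ under $\zeta_1$.
\end{proposition}
\begin{proof}
Use Proposition~\ref{interp} with $100$ in place of $B$, and put
$v_j=\lambda_j/J_j$, so that $\sum_j|v_j|\leq1/25$. For any $p$ of degree at most
$\tau$, applying that proposition to $p(z)-p(0)$ with $d=1$ gives
\[
p(1)+\sum_{j:v_j<0}|v_j|\,p(J_j)
=\Bigl(1-\sum_jv_j\Bigr)p(0)+\sum_{j:v_j>0}v_j\,p(J_j).
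\]
The coefficients on both sides are nonnegative and have the same sum, which is at
least $1$. After normalization, each side is the expectation of $p(J)$ for a
random integer $J$. Let $\zeta_1$ and $\zeta_0$ be uniformly random strings of
Hamming weight $J$, with $J$ drawn according to the left and right sides
respectively. The probability of a pattern on at most $\tau$ coordinates is a
polynomial of degree at most $\tau$ in $J$, so it is the same under both.
\end{proof}

For the intermediate values we use the theorem of Ben-Or, Goldwasser and
Wigderson on honest-but-curious parties. We work over a field of characteristic
two, so that fair coins suffice. A party's {\em view} consists of its input, its
coins and the messages it receives.

\begin{theorem}[Private computation~\cite{bgw88}]\label{bgw}
Given a Boolean circuit, one can construct in polynomial time a polynomial-size
protocol, with one party for each input bit, that has the following properties.
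For all inputs and all coins, every party outputs the value of the circuit. For
every set $I$ of fewer than half of the parties, the joint distribution of the
views of $I$ depends only on the inputs of $I$ and on that value.
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{main}:~~}
We continue with the notation of Section~\ref{code-sec}.

{\em The query.} Apply Theorem~\ref{bgw} to the circuit
\[
C'(x,z)=\neg C(x)\vee[z\neq0],\qquad z\in\{0,1\}^{100\tau^2}.
\]
There are more than $4t$ parties. Write the whole protocol as a circuit of fan-in
two in $x$, $z$ and the coins, in which every gate is computed by a single party.
Call the bits of $z$, the coins and the gates {\em auxiliary}, and let $V$ be
their number. Each auxiliary variable is a function of one party's view. Form a
3-CNF stating that every gate is correct, that the first party outputs $1$, and
that $z=0$. Now replace each auxiliary variable by the parity of $d$ new
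attributes, its {\em shares}, where $d=O(\log V)$ is chosen so that
$\mu^d\leq1/(2V)$. Each clause becomes at most $2^{3d}$ clauses, which is
polynomially many. Let $\varphi$ be the negation of the resulting CNF. Its
attributes are the bits of $x$ and the shares.

{\em The distribution.} To sample $D$, draw $x\sim D_0$ and $z\sim\zeta_1$
independently, run the protocol with uniform coins, and choose uniform shares
with the correct parities. Since $z\neq0$, the query is perfectly valid under
$D$.

{\em The case of false $\Psi$.} An assignment that falsifies $\varphi$ describes
a correct run with $z=0$ and output $1$, so its string $x$ has $C(x)=0$. The test
of Proposition~\ref{test}, applied to the attributes of $x$, is therefore as
required.

{\em The case of true $\Psi$.} To sample $D'$, draw $x\sim D_0'$. Draw
$z\sim\zeta_0$ if $C(x)=0$, and $z\sim\zeta_1$ otherwise. Then run the protocol
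and choose shares as before. The query is false whenever $C(x)=0$ and $z=0$. By
(\ref{mostly-false}) and Proposition~\ref{or}, this has probability at least
$\frac{19}{20}\cdot\frac{24}{25}>\frac9{10}$. Note that $C'(x,z)=1$ always holds,
under both $D$ and $D'$.

It remains to compare the masked examples. Say that an auxiliary variable is
{\em exposed} if all of its shares are revealed. Call a mask {\em good} if it
exposes at most $2t$ auxiliary variables, and if in each part at most $2t$ blocks
have a revealed set that is not opaque. A union bound over sets of size $2t$
shows that a mask is bad with probability at most
\[
(V\mu^d)^{2t}+N(3R\alpha)^{2t}\leq(N+1)2^{-2t}\leq2^{-t}.
\]
The mask is independent of the assignment. So it suffices to show that for each
fixed good mask, the revealed values have the same law under $D$ and $D'$.

The revealed shares of the unexposed variables are uniform and independent of
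everything else that is revealed. The shares of an exposed variable are uniform
given its value. These values are functions of the views of a fixed set $I$ of at
most $2t$ parties. The output is always $1$, so by Theorem~\ref{bgw} the
conditional law of those views given $(x,z)$ depends only on the inputs
$(x_I,z_I)$ of $I$. It therefore suffices to compare the joint law of $z_I$,
$x_I$ and the revealed bits of $x$.

By Proposition~\ref{or}, under both distributions $z_I$ is independent of $x$,
and it has the same law in both. As for $x$, call a block {\em touched} if its
revealed set is not opaque or if it contains a bit of $x_I$. The revealed bits of
the untouched blocks are uniform and independent of the touched blocks. Each part
has at most $4t=\tau$ touched blocks. By Proposition~\ref{arrays}, their contents
have the same joint law under $A$ and $A'$, and hence so do the blocks
themselves. The parts are independent under both $D_0$ and $D_0'$, so the two
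laws coincide.
\hfill\rule{7pt}{7pt}

\section{The limits of reasoning from premises and proofs}\label{limits}

Theorem~\ref{main} says that two examples certify the $1/2$-validity of the query
when $\Psi$ is false (and $t\geq4$), while fewer than $2^t/3$ examples cannot do
so when $\Psi$ is true. A complete reasoner has to tell these cases apart.

\begin{corollary}[Complete reasoners are PSPACE-hard]\label{hard}
Let the masking process be $M^{(3)}$, or $M_\mu$ for a fixed rational
$\mu\in(0,1)$. Consider any reasoner that is complete on DNF queries with
$\epsilon=1/2$. Every language in PSPACE can be decided with bounded error in
randomized polynomial time with one call to the reasoner. In particular:
\begin{compactenum}
\item If the reasoner runs in randomized polynomial time with an oracle from the
polynomial hierarchy PH, then PSPACE${}={}$PH.
\item Suppose that the reasoner accepts exactly when there is a string of
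polynomial length that a polynomial-time verifier accepts, given the input, the
examples and the reasoner's coins. Then PSPACE${}={}$AM.
\end{compactenum}
\end{corollary}
\begin{proof}
Consider $M_\mu$. Given $\Psi$, apply Theorem~\ref{main} with $t=|\Psi|$. Run the
reasoner on $\varphi$ with $m=2$ and with $s$ equal to the size of the sampler
for $D$, and use that sampler to supply the examples.

If $\Psi$ is false, consider applying the test of the theorem to two examples and
accepting if both pass. This accepts with probability at least $1-2^{1-t}$ under
$D$, and at most $(1/2+2^{-t})^2$ whenever $\varphi$ is not $1/2$-valid. So two
examples certify the query, and the reasoner accepts with probability at least
$2/3$. If $\Psi$ is true, the reasoner must reject examples from $M_\mu(D')$ with
probability at least $2/3$. It draws $\poly(t)$ examples, so it rejects ours with
probability at least $2/3-\poly(t)2^{-t}$. In both cases we decide $\Psi$
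correctly with probability at least $\frac{19}{20}\cdot\frac23-o(1)$, which
exceeds $3/5$ for large $|\Psi|$. For $M^{(3)}$, argue in the same way from
Corollary~\ref{three}, with $m=7$.

The first consequence follows because BPP with an oracle from PH lies in PH. For
the second, we have given a randomized reduction from the set of false $\Psi$ to
a language in NP, and the languages with such a reduction form the class AM.
\end{proof}

The second item covers any reasoner that accepts when there exist polynomial-size
premises that pass an efficient check on the sample, together with a
polynomial-size, efficiently checkable proof of the query from them. The premises
may be witnessed formulas, formulas whose validity is estimated by population
recovery, or bounds on expectations. Unless PSPACE${}={}$AM, each sound scheme of
this kind misses some DNF that a constant number of examples certifies.

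Writing down the test itself does not help either. Suppose that the test in
Theorem~\ref{main} could always be taken to be a circuit of polynomial size. We
could then guess the circuit, quantify over $x$, and check both acceptance
probabilities to within $1/10$, all inside PH. No circuit passes this check when
$\Psi$ is true, because of $D'$, so we would have PSPACE${}={}$PH. Barring that
collapse, the knowledge used by Algorithm~\ref{extrapolate} is sometimes
{\em necessarily} implicit, in the sense that no such test has a small circuit.

\section{Directions for future work}

\subsection{Slack in the masking rate}
The code of Proposition~\ref{code} is tuned to $\mu$. If the examples were
revealed at a noticeably higher rate, nearly all of its blocks would be readable.
Our results therefore leave open whether a reasoner with an NP oracle, given
examples from $M_{2\mu}$, can match every sound test that uses examples from
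$M_\mu$. A positive answer would be a natural counterpart of
Proposition~\ref{arbitrary}.

\subsection{Two masks}
With two masks, the coupling problem of Proposition~\ref{coupling} becomes that
of approximating a maximum matching in an exponentially large bipartite graph.
Theorem~\ref{upper} still applies, but our reduction needs its third mask to keep
messages independent of challenges. We do not know the complexity of this case.

\subsection{Queries with short proofs}
Our lower bounds concern reasoners that are complete, and that are sound on all
distributions, including ones like $D'$ for which we have no small sampler. They
do not apply to a reasoner that is only required to accept queries with short
proofs in a fixed system. In particular, they do not settle whether queries with
short resolution proofs can be decided in quasipolynomial time under $M_\mu$ for
every distribution~\cite{juba13}.

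\appendix
\section*{Appendix}

\section{The need for a bound on the sampler}\label{sampler-app}

\begin{proposition}
Suppose that the condition on the sampler for $D$ is removed from
Definition~\ref{complete-def}. Then there are an oblivious process and a 2-DNF
query on $n=2h$ attributes for which any algorithm meeting the two conditions of
that definition, with $\epsilon=1/2$ and $m=4$, needs $\Omega(2^{h/2})$ examples.
\end{proposition}
\begin{proof}
An assignment is a pair $(y,y')$ of $h$-bit strings. The mask reveals one of the
two at random, and the query is $y\neq y'$. For a set $X$ containing half of the
$h$-bit strings, let $D_X$ draw $y$ uniformly from $X$ and $y'$ uniformly from
its complement. Consider the test that rejects on seeing a string $y\notin X$ or
a string $y'\in X$. It never rejects under $D_X$, and it rejects any assignment
with $y=y'$ with probability $1/2$. Since $(3/4)^4<1/3$, four examples certify
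that the query is $1/2$-valid.

Let $D'$ draw $y=y'$ uniformly. Compare $m'$ examples from $D'$ with $m'$
examples from $D_X$, for a uniformly random $X$. Condition on the masks. In both
experiments the revealed strings are distinct except with probability
$O(m'^2/2^h)$. Given that they are distinct, by symmetry they form a uniformly
random tuple of distinct strings. The algorithm must distinguish the two
experiments with advantage $1/3$, so $m'=\Omega(2^{h/2})$.
\end{proof}

\section{On the arithmetization}\label{arith-app}

We recall Shen's construction~\cite{shen92}, which proves
Proposition~\ref{arith}. Assume that $\Psi$ is in prenex form with a CNF matrix.
Replace the occurrences of each variable $y$ by new variables
$y^{(1)},\ldots,y^{(k)}$, quantified existentially and innermost, and add the
cycle of implications $y\Rightarrow y^{(1)}\Rightarrow\cdots\Rightarrow
y^{(k)}\Rightarrow y$. This preserves the truth value, and now every variable
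occurs at most three times. Write the prefix as $Q_1y_1\cdots Q_vy_v$. Put
$L=v(v+3)/2$, and let $q$ be the least prime that is at least $6(L+1)$.

For a polynomial $F$ over $\bbF_q$, let $F|_0$ and $F|_1$ be the results of
setting $y_j$ to $0$ and to $1$. Define the operators
\[
\forall_jF=F|_0\,F|_1,\qquad
\exists_jF=F|_0+F|_1-F|_0\,F|_1,\qquad
\mathrm{Lin}_jF=(1-y_j)F|_0+y_jF|_1.
\]
Let $O_1,\ldots,O_L$ be the sequence
\[
Q_1,\ \mathrm{Lin}_1,\ Q_2,\ \mathrm{Lin}_1,\ \mathrm{Lin}_2,\ \ldots,\
Q_v,\ \mathrm{Lin}_1,\ \ldots,\ \mathrm{Lin}_v,
\]
where $Q_j$ stands for $\forall_j$ or $\exists_j$, and let $j(i)$ be the index of
the variable on which $O_i$ acts. Let $F_L$ be the product over the clauses of
$1-\prod(1-\text{literal})$, reading $\neg y$ as $1-y$, and put
$F_{i-1}=O_iF_i$. The polynomial $F_L$ has degree at most $3$ in each variable.
Linearization raises no degree, and quantifiers are applied only to multilinear
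polynomials. Hence every $F_i$ has degree at most $3$ in each variable.
Linearization also preserves values on Boolean points, so $F_0$ is the truth
value of $\Psi$.

Given $r$, let $a^0\in\bbF_q^v$ be zero, and obtain $a^i$ from $a^{i-1}$ by
setting coordinate $j(i)$ to $r_i$. Let $P_i^r(z)$ be the value of $F_i$ at
$a^{i-1}$ with coordinate $j(i)$ set to $z$. This depends only on
$r_1,\ldots,r_{i-1}$, and $P_i^r(r_i)=F_i(a^i)$. Define $c_i(r,P)$ by the formula
for $O_i$, with $P(0)$, $P(1)$ and $a^{i-1}_{j(i)}$ in place of $F|_0$, $F|_1$
and $y_{j(i)}$. Then $c_i(r,P_i^r)=F_{i-1}(a^{i-1})$. Together with
$c_{L+1}(r)=F_L(a^L)$, this gives all of the required identities.

\end{document}
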